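# Per-Channel Neural MIMO Detection: The Size–SNR Law for Beating Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data-driven receivers such as DeepSIC fit their weights to one channel matrix, whereas parameter-shared receivers apply one message-passing rule to every channel. What the first kind gains, and how large it must be to gain anything, has remained unclear. The question matters most in overloaded systems, where Approximate Message Passing (AMP) has an error floor although the symbols can be recovered exactly.

This paper answers it for networks with one hidden layer. Consider $K$ binary users, an i.i.d. Gaussian channel, any load $\beta$ above the AMP threshold $\beta_*\approx2.09$, and any Signal-to-Noise Ratio (SNR) $\rho\ge(\log K)^4$. The smallest network whose soft symbols improve on the AMP floor has size
$$\exp\big(\Theta(K\rho^{-1/\beta}+\log K)\big),$$
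and a network of this size already recovers all symbols. In particular, polynomial size suffices if and only if $\rho=\Omega((K/\log K)^\beta)$. The lower bound is unconditional and allows the weights to be arbitrary functions of the channel. The SNR exponent $\beta$ remains necessary for polynomial-size sigmoid networks of any fixed depth whose internal signals have polylogarithmic dynamic range.

## I. Introduction

Neural detectors for multiuser Multiple-Input Multiple-Output (MIMO) systems come in two kinds. Some are trained for a fixed channel, as DeepSIC [2] and MMNet [3] are. Others take the channel as an input and reuse their parameters. Yi, Yi, Wang, Li and Jin [1] placed both kinds in a *Network-of-MLPs* framework and proposed the parameter-shared detector GNNSIC. They raised two questions: how large a network must be, and how many samples it needs. Their analysis treats the second. This paper treats the first.

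For square Gaussian channels with binary inputs, a polynomial-time detector reaches the maximum-likelihood threshold [4]. Overloaded channels behave differently. Beyond about $2.09$ users per antenna, AMP has an error floor at every SNR [5], and no first-order method with a fixed number of iterations does better [6]. Analogous barriers hold for low-degree polynomials in rank-one matrix estimation [7]–[9]. Lattice reduction removes the floor, but its guarantees require exponentially small noise [10].

These results do not describe a network built for one channel, whose weights may store the outcome of an arbitrarily long computation. Such networks can approximate the optimal detector [11], and shallow ones need exponential width to decode certain structured lattices exactly [12]. To our knowledge, the size needed on a random MIMO channel was not known.

The closest precedent for our construction is lattice decoding with preprocessing. Aharonov and Regev [13] approximated a periodic Gaussian by polynomially many cosines, and [14] turned this into a decoder. Integer forcing [15] exploits the same short dual vectors. Our converse uses a dual certificate and Fourier analysis, as in [16], [17]. The certificate borrows the exponential estimating equation of interaction screening [18] and the bias removal by U-statistics of [19].

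The contributions are the following.

- **An upper bound.** A network with one hidden layer and size $\exp(O(K\rho^{-1/\beta}+\log K))$ recovers all symbols.
- **A matching converse.** With a smaller constant in the exponent, no such network improves on the mean squared error of AMP. The main tool is a certificate that cancels all low frequencies to precision $e^{-cK}$ and whose norm gives exactly the AMP floor.
- **Deep receivers.** Under a dynamic-range condition, no fixed number of DeepSIC iterations lowers the SNR exponent needed at polynomial size.

Section II gives the model and Section III the network classes. Section IV constructs the detector, and Section V states the converse and the main theorem. Section VI concludes. Proofs are in the Appendix.

## II. System Model, Message Passing and DeepSIC

### A. System Model

A base station with $N=\lceil K/\beta\rceil$ antennas observes
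$$y=Hs+\sigma w,\qquad \sigma^2=K/\rho .$$
The matrix $H=[h_1,\dots,h_K]$ and the vector $w$ have independent $\mathcal N(0,1)$ entries, and $s$ is uniform on $\{\pm1\}^K$. The load $\beta$ is fixed, $K\to\infty$, and the SNR $\rho$ may depend on $K$. Throughout,
$$\tau=K\rho^{-1/\beta}.$$

A detector assigns to each channel $H$ and user $k$ a soft symbol $f_{H,k}(y)$. Its mean squared error is
$$\mathrm{MSE}=\frac1K\sum_k\mathbb E\,(f_{H,k}(y)-s_k)^2,$$
with the expectation over $H$, $s$ and $w$.

### B. The Message-Passing Floor

For $G\sim\mathcal N(0,1)$, let
$$\mathrm{mmse}(q)=\mathbb E\,(1-\tanh(q+\sqrt qG))^2=e^{-q/2}\,\mathbb E\,\mathrm{sech}(\sqrt qG).$$
Prékopa's theorem, applied in the variables $\log q$ and $\log|G|$, shows that $q\,\mathrm{mmse}(q)$ is strictly log-concave in $\log q$. Define
$$\beta_*=1/\max_q q\,\mathrm{mmse}(q)\approx2.09 .$$
Clipping the scalar observation to $[-1,1]$ gives $\mathrm{mmse}(q)\le1/(2q)$, so $\beta_*\ge2$.

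We assume $\beta>\beta_*$. Let $q_\beta$ be the smaller root of $\beta q\,\mathrm{mmse}(q)=1$, and put
$$\mathcal E_\beta=\mathrm{mmse}(q_\beta)>0 .$$
The state evolution of AMP is $q_{t+1}^{-1}=\beta(\rho^{-1}+\mathrm{mmse}(q_t))$ with $q_0=0$. Thus $\mathcal E_\beta$ is its error floor as $\rho\to\infty$.

### C. DeepSIC

A DeepSIC block is a Multilayer Perceptron (MLP) that reads $y$ and the previous soft estimates. In the first iteration those estimates are constant, so the block is an MLP of $y$ with channel-specific weights. As in the analysis of [1], we first take its readout to be linear. Corollary 1 treats softmax outputs and further iterations.

## III. Network Classes

*Notation.* We write $|\cdot|$ for the Euclidean norm and $a\cdot b=\sum_ia_ib_i$, also for complex vectors. Constants $c,C$ depend only on $\beta$ and the accuracy $\varepsilon$, and may change between occurrences. The bound $\|H\|\le3\sqrt K$ holds with probability $1-o(1)$ and is included in every good event.

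**Definition 1 (Size).** A *shallow network of size $A\ge K$* is a function
$$f(y)=\sum_{i\le A}a_i\,\mathrm{ReLU}(v_i\cdot y+b_i),\qquad |a_i|,|b_i|,|v_i|\le A .$$

The converse covers a larger class, in which a hidden unit may be an arbitrary bounded function of a few linear measurements.

**Definition 2.** The class $\mathcal R(r,A)$ consists of the finite sums $\sum_ia_i\phi_i(V_iy)$ in which $\sum_i|a_i|\le A$, each matrix $V_i$ has at most $r$ rows, and each $\phi_i$ is measurable with $|\phi_i|\le1$.

**Definition 3 (Deep networks).** A *sigmoid network of depth $L$ and size $A\ge K$* has at most $A$ neurons in $L$ layers. Each neuron computes $\tanh(a(y)+t)$, where $a$ is any affine function and $t$ is a linear combination of neurons in earlier layers. The output is also a linear combination of neurons. All these combinations have coefficients bounded by $A$. The network has *dynamic range* $\Lambda\ge1$ if every signal $t$ entering a neuron satisfies $\mathbb E[|t|^p\mid H]^{1/p}\le\Lambda\sqrt p$ for all $p\ge2$.

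Definition 3 includes DeepSIC with sigmoid hidden units and binary softmax outputs.

## IV. A Lattice-Sum Detector

We replace the posterior sum over $\{\pm1\}^K$ by a sum over all vectors of odd integers. This enlargement makes the Fourier transform small, and a function with a small Fourier transform is close to a small network [13], [20].

The construction has three stages. Fix a large constant $C_0$ and set
$$Q=\lceil C_0\tau\rceil,\quad \nu=Q/K,\quad R_0=1440\beta\sigma^2,\quad J=\lceil16R_0\log K\rceil .$$

*1) Rejecting distant candidates.* For a residual $z\in\mathbb R^N$, let
$$b(z)=e^{-|z|^2/(40N\sigma^2)},\qquad \chi_1(z)=\mathbb P\{\mathrm{Bin}(2Q,b(z))\ge Q\}.$$

*2) Rejecting nearby candidates.* Let $\varrho(t)=(\min(t^2,K)-\tfrac1{16})_+$ and
$$R(z)=\sum_k\varrho(h_k\cdot z/N),\qquad \chi(z)=\chi_1(z)\,(1-R(z)/R_0)^J .$$

*3) Forming the soft symbol.* Define
$$F_k(y)=\sum_{x\in(2\mathbb Z+1)^K}\sin(\pi x_k/2)\,e^{-\nu(|x|^2-K)}\,\chi(y-Hx).\tag{1}$$

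**Proposition 1.** *Let $\rho\ge(\log K)^4$. With probability $1-o(1)$ over $H$, there are shallow networks $f_1,\dots,f_K$ of size $e^{C(\tau+\log K)}$ such that $\mathbb E[(f_k(y)-s_k)^2\mid H]\le C/K^2$ for all $k$. The same holds for sigmoid networks of depth one.*

*Proof:* See Appendix A.

## V. Expressivity Analysis

### A. A Certificate for the AMP Floor

We look for a function $u$ of small norm that no hidden unit can distinguish from $s_1$.

**Lemma 1 (Certificate).** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $K$. There is a real function $u(H,s)$ with*
$$\mathbb E u^2\le1-\mathcal E_\beta+\varepsilon$$
*for which, with probability $1-o(1)$ over $H$, the transform $\Delta(\omega)=\mathbb E_s[(s_1-u)e^{i\omega\cdot Hs}]$ satisfies*
$$|\Delta(\omega)|\le e^{-cK}\qquad\text{for }|\omega|\le c,\tag{2}$$
$$|\Delta(\omega)|\le K\exp\Big(-c\sum_k\sin^2(h_k\cdot\omega)\Big)\qquad\text{for all }\omega\in\mathbb R^N.\tag{3}$$

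*Proof:* See Appendix B.

A frequency can therefore help only if $H^{\mathsf T}\omega$ lies near a nonzero point of $\pi\mathbb Z^K$. The next lemma shows that all such frequencies are high enough for the noise to suppress them.

**Lemma 2.** *Let $1\le\rho\le K^\beta$ and $c_0>0$. There is $c_1>0$ such that, with probability $1-o(1)$,*
$$\sum_k\sin^2(h_k\cdot\omega)\ge c_1\tau\qquad\text{whenever }c_0\le|\omega|\le\sqrt\tau/\sigma .$$

*Proof:* See Appendix C.

### B. Theoretical Analysis

**Proposition 2 (Converse).** *For every $\varepsilon>0$ there is $c>0$ with the following property. Let $K$ be large, $1\le\rho\le K^\beta$, $r,A\ge1$, and*
$$\log A+r\log K\le c\tau .$$
*Then every detector with all $f_{H,k}\in\mathcal R(r,A)$ has $\mathrm{MSE}\ge\mathcal E_\beta-\varepsilon$. So does every detector made of shallow networks of size at most $e^{c\tau}$.*

*Proof:* See Appendix D.

**Theorem 1 (Size–SNR law).** *Fix $\beta>\beta_*$ and $0<\varepsilon<\mathcal E_\beta$. Let $A^*(K,\rho)$ be the least size at which shallow networks, chosen separately for each channel and user, achieve $\mathrm{MSE}\le\mathcal E_\beta-\varepsilon$. For all large $K$ and all $\rho\ge(\log K)^4$,*
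$$c\,\big(K\rho^{-1/\beta}+\log K\big)\le\log A^*(K,\rho)\le C\,\big(K\rho^{-1/\beta}+\log K\big).\tag{4}$$
*Moreover:*

1. *At the size on the right, $\mathrm{MSE}\to0$, and the signs of the outputs recover all of $s$ with probability $1-o(1)$.*
2. *Size $K^C$ suffices for $\mathrm{MSE}\le\mathcal E_\beta+\varepsilon$.*

*Proof:* See Appendix E.

The optimal error thus stays within $\varepsilon$ of the AMP floor for all sizes between $K^C$ and $e^{c\tau}$, and has vanished by size $e^{C\tau}$. For example, take $\beta=3$, where $\mathcal E_\beta\approx0.64$. At $\rho=K^{3/2}$ the required size is $e^{\Theta(\sqrt K)}$. It becomes polynomial exactly when $\rho$ reaches the order $(K/\log K)^3$.

**Corollary 1.** *For every $L$ there is $C_L$ such that the following holds for large $K$ and $1\le\rho\le K^\beta$. Sigmoid networks of depth $L$, size $A$ and dynamic range $\Lambda$ have $\mathrm{MSE}\ge\mathcal E_\beta-\varepsilon$ whenever $(\Lambda\log A)^{C_L}\le c\tau$. Hence, at fixed depth, polynomial size and polylogarithmic dynamic range, the SNR needed to beat AMP is $K^\beta$ up to polylogarithmic factors.*

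*Proof:* See Appendix F.

**Comparison of the architectures.**

*DeepSIC.* At $\rho\ge(K/\log K)^\beta$, one iteration of polynomial-size blocks detects all users. Few pilots are needed to specify these blocks. After $K$ orthogonal unit-power pilot vectors, let $\hat H$ be the conditional mean of $H$. Then $y-\hat Hs$ is white Gaussian noise independent of $(\hat H,s)$, so we obtain the same model at SNR $\rho^2/(2\rho+1)$. This changes $\tau$ by a constant factor.

*Shared message passing.* Consider a detector that alternates multiplications by $H$ and $H^{\mathsf T}$ with fixed Lipschitz node maps for a fixed number of iterations. Its limiting MSE is at least $\mathcal E_\beta$, even without noise [6, Thm. 1]. At polynomial SNR, channel-specific weights are therefore strictly more expressive than this form of parameter sharing.

## VI. Conclusion

On overloaded Gaussian channels, the logarithm of the size at which a per-channel shallow network beats message passing is of order $K\rho^{-1/\beta}+\log K$. Two limitations remain. The upper bound shows that good weights exist, but gives no efficient way to compute them. The converse concerns soft symbols, and does not cover the sign of an output with unrestricted dynamic range.

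## Appendix

### A. Proof of Proposition 1

We may assume $\rho\le(K/\log K)^\beta$, because the estimates below remain valid when the true noise is smaller than the design value $\sigma$. Then $\log K\le\tau=o(K)$. Since $\beta\ge2$, we have $\rho^{1-1/\beta}\ge(\log K)^2$. For large $K$ this gives
$$J\log K=O(\tau),\qquad J\le Q,\qquad \nu\rho\ge(\log K)^2 .$$

*Good channels.* For a small constant $c_2$, the Gaussian singular value bound and a union bound show that, with probability $1-o(1)$,
$$H_S^{\mathsf T}H_S\succeq(N/2)I\qquad\text{for all }|S|\le c_2K.\tag{5}$$
For $d\in(2\mathbb Z)^K$ put $\Gamma(d)=e^{-\nu|d|^2/4}b(Hd)^{Q/8}$. Then
$$\mathbb E\,\Gamma(d)\le e^{-\nu|d|^2/4}\big(\nu\rho|d|^2/(160K)\big)^{-N/2}.$$
Consider a shell $D\le|d|<2D$ with $D^2\ge c_2K$, and write $a=\nu D^2/K$. It contains at most $(Ca/\nu)^{K/2}$ integer points. Since $\nu^K\rho^N\ge C_0^K$, its contribution to $\sum_d\mathbb E\,\Gamma(d)$ is at most
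$$(C/C_0)^{K/2}a^{(K-N)/2}e^{-aK/4},$$
with $C$ independent of $C_0$. Sum over dyadic shells, take $C_0$ large, and apply Markov's inequality. With probability $1-o(1)$,
$$\sum_{|d|^2>c_2K}\Gamma(d)\le e^{-K},\qquad \sum_d\Gamma(d)\le2.\tag{6}$$
The second bound also uses (5), which gives $\Gamma(d)\le e^{-\nu\rho|d|^2/640}$ for $|d|^2\le c_2K$.

*Kernel bounds.* We have $0\le\chi_1\le\min(1,(4b)^Q)$ and $R/R_0\le\frac14\log(1/b)$. If $R>R_0$, then $b<e^{-4}$, so $\chi_1\le b^{Q/2}\le e^{-2QR/R_0}$. Using $J\le Q$, we get for all $z$
$$|\chi|\le e^{-JR/R_0}\le K^{-16R},\qquad |\chi|\le4^Qb^{Q/2}.\tag{7}$$

*One term dominates.* Fix $y$, and let $p(x)=e^{-\nu(|x|^2-K)}|\chi(y-Hx)|\le1$. Take odd vectors $x\ne x'$ with difference $d$ and residuals $z,z'$.

Suppose $|d|^2\le c_2K$, and let $S$ be the support of $d$, so that $|S|\le|d|^2/4$. By (5), the vectors $H_S^{\mathsf T}z/N$ and $H_S^{\mathsf T}z'/N$ are at distance at least $|d|/2$. Hence
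$$R(z)+R(z')\ge|d|^2/8-|S|/8\ge|d|^2/16,$$
and (7) gives $\sqrt{p(x)p(x')}\le K^{-|d|^2/2}$. For every $d$, the second bound in (7) gives $\sqrt{p(x)p(x')}\le(4e)^Q\Gamma(d)$.

Let $x^*$ maximize $p$. Since $p(x)\le\sqrt{p(x)p(x^*)}$, these bounds and (6) yield
$$\sum_{x\ne x^*}p(x)=O(1/K).$$
In particular $|F_k|\le2$ everywhere.

Now let $y=Hs+z$, where $z$ is white Gaussian noise of variance at most $2\sigma^2$. With probability $1-O(K^{-2})$ we have $R(z)=0$ and $b(z)\ge0.9$. Hoeffding's inequality then gives $\chi(z)\ge1-1/K$, so $x^*=s$. Therefore
$$\mathbb E\,(F_k(Hs+z)-s_k)^2=O(K^{-2}).\tag{8}$$

*Fourier mass.* The *mass* of a function $\int e^{i\omega\cdot z}\mu(d\omega)$ is the total variation of $\mu$. It is submultiplicative. The function $\varrho$ is a constant plus a compactly supported Lipschitz function, and has mass $K^{O(1)}$. So $(1-R/R_0)^J$ has mass $e^{O(\tau)}$. Also $\chi_1=\sum_{j=Q}^{2Q}\gamma_jb^j$ with $\sum|\gamma_j|\le9^Q$.

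It follows from (1) that $F_k$ is a mixture, of total weight $e^{O(\tau)}$, of functions
$$e^{i\omega_0\cdot y}\sum_{x\text{ odd}}e^{i\theta\cdot x-\nu|x|^2}b(y-Hx)^j,\qquad j\ge Q.$$
Let $\vartheta_{\rm o}(\theta)$ and $\vartheta_{\rm e}(\theta)$ be the sums of $e^{i\theta\cdot x-\nu|x|^2}$ over $(2\mathbb Z+1)^K$ and $(2\mathbb Z)^K$. Poisson summation gives $|\vartheta_{\rm o}|\le\vartheta_{\rm e}$. Let $\omega$ be the Gaussian vector with characteristic function $b^j$. By (6), the displayed function has mass at most
$$\mathbb E\,\vartheta_{\rm e}(\theta-H^{\mathsf T}\omega)=\sum_{d\in(2\mathbb Z)^K}e^{i\theta\cdot d-\nu|d|^2}b(Hd)^j\le2 .$$
Thus $F_k$ has mass at most $A_0=e^{O(\tau)}$.

*The network.* Convolve $F_k$ with $\mathcal N(0,\sigma^2I)$. By (8) and Jensen's inequality, the result has squared error $O(K^{-2})$. Its frequencies above $K/\sigma$ have mass at most $A_0e^{-K^2/2}$, and we discard them. Sampling $\lceil A_0^2K^2\rceil$ of the remaining frequencies gives a sum of sinusoids at expected squared distance at most $K^{-2}$.

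Each sinusoid is a $(K/\sigma)$-Lipschitz function of a unit projection of $y$. Approximate it on $[-5K,5K]$ to accuracy $1/(A_0K)$ by a bounded piecewise linear function, or by a staircase of $\tanh$ units. The number of units and their weights are polynomial in $A_0$ and $K$. The event $|y|>5K$ has probability $e^{-cK}$ and contributes negligibly. ∎

### B. Proof of Lemma 1

Fix $q>q_\beta$ with $\beta q\,\mathrm{mmse}(q)>1$ and $\mathrm{mmse}(q)>\mathcal E_\beta-\varepsilon$. The vectors $x_k=s_kh_k$ are i.i.d. $\mathcal N(0,I_N)$, and $Hs=\sum_kx_k$.

**Step 1: A scalar approximation.** Let $\kappa$ range over the finitely supported real signed measures on $\mathbb R$ that are invariant under $z\mapsto2-z$. Put
$$\varphi_\kappa(G)=\int e^{-z\sqrt qG-z^2q/2}\kappa(dz),\qquad m_d=\int(-z)^d\kappa(dz).$$
Then $\mathbb E\varphi_\kappa=m_0$, $\mathbb E[G\varphi_\kappa]=\sqrt q\,m_1$, and $\mathbb E\varphi_\kappa^2=\sum_dm_d^2q^d/d!$.

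The function $\varphi_*=1-\tanh(q+\sqrt qG)$ lies in the $L^2$ closure of this family. Indeed, suppose $g$ is orthogonal to every $\varphi_\kappa$. Then the Gaussian convolution of $t\mapsto g(t-\sqrt q)$ is odd, so that function is itself odd. But $\varphi_*(t-\sqrt q)e^{-(t-\sqrt q)^2/2}$ is even, so $g$ is orthogonal to $\varphi_*$.

We have $\mathbb E\varphi_*^2=\mathrm{mmse}(q)$, $\mathbb E[G\varphi_*]=-\sqrt q\,\mathrm{mmse}(q)$ and $\mathbb E(1-\varphi_*)^2=1-\mathrm{mmse}(q)$. We can therefore fix $\kappa$ with $m_1\ne0$ and
$$\frac1\beta\sum_{d\ge0}\frac{m_d^2}{m_1^2}\frac{q^d}{d!}<q,\qquad (1-m_0)^2+\sum_{d\ge1}m_d^2\frac{q^d}{d!}<1-\mathcal E_\beta+\varepsilon.\tag{9}$$

**Step 2: An exact identity.** Let $\psi(\theta)=\int e^{-z\theta}\kappa(dz)$ and $\mu(t)=\int ze^{z^2t/2}\kappa(dz)$. The function $e^\theta\psi(\theta)$ is even. Hence, for every $h$ and every $\xi\in\mathbb C^N$,
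$$\sum_{s=\pm1}s\,e^{s\,\xi\cdot h}\,\psi(s\,\xi\cdot h)=0.\tag{10}$$
For $\xi$ in a small ball, define
$$B_0(x;\xi)=1-\psi(\xi\cdot x),\qquad Y(x;\xi)=\xi+\frac{x\,\psi(\xi\cdot x)}{\mu(\xi\cdot\xi)}.$$

Let $W_d(x)$ be the Hermite tensor of order $d$, so that $e^{\xi\cdot x-\xi\cdot\xi/2}=\sum_dW_d[\xi^d]/d!$. Brackets denote contraction with $d$ copies of $\xi$. Expanding gives
$$B_0=\sum_{d,p\ge0}\frac{a^{(0)}_{d,p}}{d!}(\xi\cdot\xi)^p\,W_d[\xi^d],$$
$$Y=\sum_{d,p\ge0}\frac{a^{(1)}_{d,p}}{d!}(\xi\cdot\xi)^p\,W_{d+1}[\xi^d]+\sum_{d\ge1,\,p\ge0}\frac{a^{(2)}_{d,p}}{d!}(\xi\cdot\xi)^p\,W_d[\xi^d]\,\xi.\tag{11}$$
The last sum has no term with $d=0$, because the choice of $\mu$ makes $\mathbb E_xY=0$. The leading coefficients are
$$a^{(0)}_{d,0}=\mathbf 1_{d=0}-m_d,\qquad a^{(1)}_{d,0}=-m_d/m_1 .$$
By Cauchy's estimate, $|a^{(i)}_{d,p}|\le C_1^{1+d+p}$ for some $C_1\ge1$ depending only on $\kappa$.

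**Step 3: Eliminating $\xi$.** Order the factors $\xi$ in each term by their time of creation, with a fixed order among those created together. Define $B_{j+1}$ from $B_j$ as follows. Delete the terms with no factor $\xi$. In every other term, replace the oldest factor $\xi$ by $Y(x;\xi)$, where $x$ is a new argument, and expand by (11).

Thus $B_j$ has one *root* argument and $j$ *helper* arguments, and it has mean zero in each helper. For fixed arguments, its series converges absolutely on a ball whose radius depends only on $\kappa$.

Use $x_1$ as the root. Let $\bar B_j(\xi)$ be the average of $B_j$ over all ordered $j$-tuples of distinct helpers from $x_2,\dots,x_K$. Put $U_j=\bar B_j(0)$. For a small constant $\alpha\le1/4$ chosen below, set
$$j_0=\lfloor\alpha N\rfloor,\qquad u=s_1\sum_{j<j_0}U_j .$$

Fix $H$ and $\xi$, and consider the functional $\Phi\mapsto\mathbb E_s[s_1\Phi\,e^{\xi\cdot Hs}]$. It annihilates $1-B_0$, by (10) applied to user 1. It also annihilates $\bar B_{j+1}-(\bar B_j-U_j)$. Indeed, each summand of that difference depends on its last helper only through one linear factor $Y-\xi$, to which (10) applies. Telescoping gives
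$$\Delta(\omega)=\mathbb E_s\big[s_1\bar B_{j_0}(i\omega)\,e^{i\omega\cdot Hs}\big]\qquad\text{for small }|\omega|.\tag{12}$$

**Step 4: Second moments.** A term $T$ of $B_j$ is a sequence of choices in (11), made at steps $0,\dots,j$. Its contractions form a forest. The vertices are the root, the $j$ helpers, and the $\ell$ remaining factors $\xi$, which we call *open leaves*. The forest grows in three ways:

- An $a^{(1)}$ term turns the oldest open leaf into a helper with $d$ new open leaves.
- An $a^{(2)}$ term keeps that leaf and starts a new component, rooted at a helper with $d$ open leaves.
- Each factor $\xi\cdot\xi$ starts a new component, rooted at an oriented edge between two open leaves.

Let $v=j+\ell$, and let $P$ be the number of components not containing the root. There are $v-P$ edges, and $P\le v/2$.

Fix $0<\eta<1$ and define
$$\bar a^{(0)}_D=|a^{(0)}_{D,0}|+\eta C_1^D,\qquad \bar a_D=|a^{(1)}_{D-1,0}|+\eta C_1^D .$$
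Consider a step whose tensor has order $D$ and which starts $P'$ components. Its coefficient, without the factor $1/d!$, is at most $\bar a_D(C_1^2/\eta)^{P'}$ in absolute value. At step $0$ the same holds with $\bar a^{(0)}_D$. Let $\bar a(T)$ be the product of these majorants $\bar a^{(0)}_D,\bar a_D$ over the root and helpers. It depends only on their degrees.

Let $j\le\alpha N$, and let $\zeta$ be uniform on the sphere of radius $r_0$ in $\mathbb C^N$. Write $(n)_j$ and $N^{(\ell)}$ for falling and rising factorials. Because $B_j$ is centered in each helper,
$$\mathbb E|\bar B_j(\zeta)|^2=\frac1{(K-1)_j}\sum_{\pi\in S_j}\mathbb E\big[B_j\,\overline{B_j^\pi}\big],\tag{13}$$
where $\pi$ permutes the helpers. We use the moment formulas
$$\mathbb E[W_d\otimes W_d]=\sum_{\pi\in S_d}\Pi_\pi,\qquad \mathbb E[\zeta^{\otimes\ell}\otimes\bar\zeta^{\otimes\ell}]=\frac{r_0^{2\ell}}{N^{(\ell)}}\sum_{\pi\in S_\ell}\Pi_\pi .$$
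Here $\Pi_\pi$ matches the two sets of indices according to $\pi$. Tensors of unequal orders are orthogonal.

The sum in (13) therefore runs over terms $T$, terms $T'$, and identifications of their half-edges that send root to root, helpers to helpers, and open leaves to open leaves. Fix $T$. Its edges form a perfect matching $M$ of its half-edges. A term $T'$ with an identification gives a second matching $M'$. Apart from the two coefficients, its contribution is
$$N^{\mathrm{cyc}(M\cup M')}\,r_0^{2\ell}/N^{(\ell)},$$
where $\mathrm{cyc}$ counts cycles. Summing over all perfect matchings gives a moment of $\chi^2_N$:
$$\sum_{M'}N^{\mathrm{cyc}(M\cup M')}=\prod_{i=0}^{v-P-1}(N+2i)\le(N+2v)^{v-P}.\tag{14}$$

We next count the identified terms $T'$ that give a fixed $M'$. Such a term has the same $\ell$, $P$ and $\bar a$ as $T$. It is determined by three pieces of data:

1. The step at which each extra component starts, and their order within a step. There are at most $(j+P)^P\le(2v)^P$ choices.
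2. The root of each extra component, which is a vertex or an oriented edge. A component with $n$ vertices has at most $3n\le(3/\eta)e^{\eta n}$ choices.
3. At the root and at each helper, an ordering of the $d$ half-edges that do not lead to a parent. The $d!$ choices cancel the factor $1/d!$ in the coefficient.

These data let us replay the construction. At a step where a vertex-rooted component starts, the helper is that vertex. At any other step, it is the vertex in the position of the oldest open leaf.

Hence the absolute coefficients of these terms sum to at most $\bar a(T)(C_\eta\cdot2v)^Pe^{\eta v}$, where $C_\eta$ denotes a constant depending on $\eta$ and $\kappa$. Let $d_t$ be the value of $d$ at step $t$ of $T$. Combining with (14),
$$\mathbb E|\bar B_j(\zeta)|^2\le\sum_T\frac{\bar a(T)^2}{\prod_td_t!}\,C_\eta^P\,e^{\eta v}\Big(\frac{2v}{N+2v}\Big)^P\frac{(N+2v)^v\,r_0^{2\ell}}{(K-1)_j\,N^{(\ell)}}.$$

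For large $K$ we have
$$\frac{(N+2v)^j}{(K-1)_j}\le\Big(\frac{e^{2\alpha}}{\beta-2\alpha}\Big)^je^\ell,\qquad \frac{(N+2v)^\ell}{N^{(\ell)}}\le(2e)^\ell,\qquad \Big(\frac{2v}{N+2v}\Big)^P\le(4\alpha)^{P-\ell}.$$
The second bound uses $N^{(\ell)}\ge((N+\ell)/e)^\ell$. For the third, either $\ell\le\alpha N$ and $v\le2\alpha N$, or $\ell>j$ and $P\le\ell$.

Once $r_0$ is small enough in terms of $\alpha$ and $q$, we obtain
$$\mathbb E|\bar B_j(\zeta)|^2\le Z_j:=\sum_T\frac{\bar a(T)^2}{\prod_td_t!}\,\delta^j\,(C_\eta\alpha)^P\,q^\ell,\qquad \delta=\frac{e^{\eta+2\alpha}}{\beta-2\alpha}.\tag{15}$$
The computation applies to finite sets of terms, and Fatou's lemma extends it to the full series. In the same way, $\mathbb EU_j^2\le Z_j^0$, the part of $Z_j$ with $\ell=0$.

**Step 5: Summation.** The weights in (15) are products over steps. One further step replaces a factor $q$ by
$$\delta\sum_{d\ge0}\bar a_{d+1}^2\frac{q^d}{d!}+O_\eta(\alpha).$$
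By (9), we can choose $\eta$ and then $\alpha$ so that this is at most $\lambda q$ for some $\lambda<1$, and so that $Z_0\le1-\mathcal E_\beta+\varepsilon$. Then $Z_{j+1}\le\lambda(Z_j-Z_j^0)$, which gives
$$Z_j\le\lambda^jZ_0,\qquad \sum_jZ_j^0\le Z_0 .$$
The $U_j$ are orthogonal, so $\mathbb Eu^2\le Z_0$, as required.

For (2), recall the Szegő kernel bound: a function $F$ holomorphic on the closed ball of radius $r_0$ satisfies $|F(\xi)|^2\le(1-|\xi|^2/r_0^2)^{-N}\,\mathbb E|F(\zeta)|^2$. By Markov's inequality, $\mathbb E_{s,\zeta}|\bar B_{j_0}(\zeta)|^2\le\lambda^{j_0/2}$ with probability $1-o(1)$. Then (12) gives
$$|\Delta(\omega)|^2\le(1-|\omega|^2/r_0^2)^{-N}\lambda^{j_0/2},$$
which implies (2).

For (3), fix $H$ and put $\theta=H^{\mathsf T}\omega$. The squared moduli of the Walsh coefficients of $e^{i\theta\cdot s}$ are $\prod_{k\in S}\sin^2\theta_k\prod_{k\notin S}\cos^2\theta_k$. The function $s_1U_j$ has Walsh degree at most $j+1$. With $t=\lambda^{1/4}$, Cauchy–Schwarz gives
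$$\big|\mathbb E_s[s_1U_je^{i\theta\cdot s}]\big|\le t^{-j-1}(\mathbb E_sU_j^2)^{1/2}\prod_k(\cos^2\theta_k+t^2\sin^2\theta_k)^{1/2}.$$
The same argument applies to $s_1$ itself. The sum $\sum_jt^{-j-1}(\mathbb E_sU_j^2)^{1/2}$ has bounded expectation, so Markov's inequality gives (3). ∎

### C. Proof of Lemma 2

Put $a=c_1\tau/K$ and $\Omega=\sqrt\tau/\sigma$, so that $\Omega^2/a=\rho/c_1$. For $|\omega|\ge c_0$, the variable $h_k\cdot\omega$ modulo $\pi$ has density bounded in terms of $c_0$. Hence $\mathbb E\,e^{-\sin^2(h_k\cdot\omega)/a}\le C\sqrt a$, and
$$\mathbb P\Big\{\sum_k\sin^2(h_k\cdot\omega)\le4aK\Big\}\le(C\sqrt a)^K .$$
The map $\omega\mapsto(\sin(h_k\cdot\omega))_k$ is $3\sqrt K$-Lipschitz. It therefore suffices to exclude this event on a $(\sqrt a/3)$-net of the shell $c_0\le|\omega|\le\Omega$. Such a net has at most $(49\rho/c_1)^{N/2}$ points. The union bound is at most $\sqrt\rho\,C^Kc_1^{(K-N)/2}$, which tends to zero for small $c_1$. ∎

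### D. Proof of Proposition 2

By symmetry it suffices to treat user 1. Take $u$ from Lemma 1 with accuracy $\varepsilon/2$. Fix $H$ satisfying both lemmas and $\mathbb E_su^2\le K$.

Use (2) for $|\omega|\le c$, use (3) with Lemma 2 for $c\le|\omega|\le\sqrt\tau/\sigma$, and use (3) with $\sigma^2|\omega|^2\ge\tau$ beyond that. For every $\omega$ we get
$$\big|\mathbb E[(s_1-u)e^{i\omega\cdot y}]\big|=|\Delta(\omega)|\,e^{-\sigma^2|\omega|^2/2}\le Ke^{-c\tau}e^{-\sigma^2|\omega|^2/4}.$$

Consider a unit $\phi(Vy)$. We may take $V$ to have $r$ orthonormal rows. By Fourier inversion, the signed measure $E\mapsto\mathbb E[(s_1-u)\mathbf 1\{Vy\in E\}]$ has density at most $Ke^{-c\tau}\sigma^{-r}$ in absolute value. The cube $[-5K,5K]^r$ contains $Vy$ except with probability $e^{-cK}$, and $1/\sigma\le K^{\beta/2}$. Integrating over the cube and using Cauchy–Schwarz outside it gives
$$\big|\mathbb E[(s_1-u)\phi(Vy)]\big|\le K^{Cr}e^{-c\tau}.$$

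If the constant in the hypothesis is small enough, it follows that $\mathbb E[(s_1-u)f]=o(1)$ uniformly over $f\in\mathcal R(r,A)$. Therefore
$$\mathbb E[(f-s_1)^2\mid H]=1-2\mathbb E[uf\mid H]+\mathbb E[f^2\mid H]+o(1)\ge1-\mathbb E_su^2-o(1).$$
Average over $H$, bounding the error below by zero on the exceptional channels. This gives $\mathrm{MSE}\ge\mathcal E_\beta-\varepsilon/2-o(1)$.

For a shallow network of size $A$, clip each ReLU at $6AK$. The result lies in $\mathcal R(1,6A^3K)$ and agrees with the network when $|y|\le5K$. On good channels their $L^2$ distance is at most $A^3K^Ce^{-cK}$. This is $o(1)$ when $\log A$ is a small enough multiple of $\tau\le K$. ∎

### E. Proof of Theorem 1

The lower bound in (4) follows from Proposition 2 with accuracy $\varepsilon/2$, together with $A^*\ge K$. The upper bound follows from Proposition 1. A wrong sign costs squared error at least one, so a union bound over the users gives claim 1.

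For claim 2 we follow the polynomial approximation argument of [7, Sec. 3]. We use state evolution for polynomial denoisers [21]: after a fixed number of AMP iterations at fixed SNR, the expected MSE converges to the value given by the scalar recursion.

Choose a constant SNR $\rho_0$ and a number of iterations for which the recursion of Section II-B gives error at most $\mathcal E_\beta+\varepsilon/3$. Polynomials are dense in $L^2$ of a two-component Gaussian mixture, so polynomial denoisers achieve $\mathcal E_\beta+\varepsilon/2$. The output is then a polynomial in $y$ of bounded degree, with coefficients $K^{O(1)}$ when $\|H\|\le3\sqrt K$. For $\rho>\rho_0$, average it over the missing noise. By Jensen's inequality, the error is no larger than at $\rho_0$.

By polarization, this polynomial is a combination of $K^{O(1)}$ powers of linear forms. Piecewise linear interpolation, as in Appendix A, gives a shallow network of size $K^{O(1)}$ at $L^2$ distance $o(1)$. On the exceptional channels we output zero. ∎

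### F. Proof of Corollary 1

Fix $H$. We show by induction on the layer $l$ that, for every $p\ge\Lambda\log A$, each neuron in layers $1,\dots,l$ is within $e^{-p}$ in $L^p$ of a member of $\mathcal R(p^{C_l},\exp(p^{C_l}))$. The first layer lies in $\mathcal R(1,1)$.

Consider a later neuron $\tanh(a(y)+t)$, and set $T=p^5$. The function $x\mapsto\tanh(a+Tx)$ is analytic and bounded by one in the strip $|\mathrm{Im}\,x|\le\pi/(4T)$. Truncate its Chebyshev series at degree $n=\lceil CTp\rceil$. This gives a polynomial $P_a(x)=\sum_{i\le n}\gamma_i(a)x^i$ with error at most $e^{-3p}$ on $[-1,1]$ and with $\sum_i\sup_a|\gamma_i(a)|\le4^n$.

Outside $[-1,1]$ the error is at most $2(4|x|)^n$. Since $\Lambda\le p$,
$$\|(4t/T)^n\|_p\le(4\Lambda\sqrt{np}/T)^n\le e^{-3p}.$$

Apply the induction hypothesis with $np$ in place of $p$. It gives $\tilde t$ with $\|t-\tilde t\|_{np}\le A^2e^{-np}$. Both $t/T$ and $\tilde t/T$ have $L^{np}$ norm at most one, so Hölder's inequality gives
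$$\|P_a(t/T)-P_a(\tilde t/T)\|_p\le n4^nA^2e^{-np}\le e^{-3p}.$$
Each $\gamma_i(a(y))$ is a bounded function of one linear measurement, and
$$\mathcal R(r_1,A_1)\cdot\mathcal R(r_2,A_2)\subset\mathcal R(r_1+r_2,A_1A_2).$$
Hence $P_a(\tilde t/T)$ lies in the required class, which completes the induction.

With $p=3\Lambda\log A$, the output is within $1/A$ in $L^2$ of a function to which Proposition 2 applies. This proves the lower bound. Proposition 1 gives the matching sufficient SNR. ∎
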